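# Two copies at a time: the linear-invariant properties testable from quantum data

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro, Naik and Slote introduced passive quantum testing, where a Boolean function $f$ is available only through copies of $|f\rangle\propto\sum_x|x,f(x)\rangle$. They asked which properties can be tested from constantly many copies, and whether such testers need entangled measurements. We answer the first question for all linear-invariant properties, and the second both with and without invariance.

**Bell sampling suffices.** A linear-invariant property is constant-copy testable if and only if it is determined by the densities of linear patterns that are unions of two independent sets. Every such property has a tester that makes only Clifford measurements, on at most two copies at a time.

**Single copies give Fourier sampling and no more.** Such a property is constant-copy testable with adaptive single-copy measurements if and only if it is determined by the large Fourier coefficients of $f$.

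**A trichotomy for forbidden patterns.** For every finite family of forbidden linear patterns, a criterion in terms of self-dual codes decides whether single-copy measurements suffice, two-copy measurements are necessary and sufficient, or $\Omega(n)$ copies are required. Triangle-freeness is in the first class and Fano-freeness is in the last.

**No collapse without invariance.** For every $k$, some property is constant-copy testable with $(k+1)$-copy measurements but not with $k$-copy measurements.

## 1 Introduction

Let $V=\mathbb F_2^n$, and let $\mathcal P=(\mathcal P_n)$ be a property of functions $f:V\to\{0,1\}$. A *passive quantum tester* [CNS24] receives copies of the function state
$$|f\rangle=2^{-n/2}\sum_{x\in V}|x,f(x)\rangle .$$
With probability at least $2/3$, it must accept if $f\in\mathcal P_n$ and reject if $f$ is $\varepsilon$-far from $\mathcal P_n$ in relative Hamming distance. We call $\mathcal P$ *constant-copy testable* if the number of copies can be bounded in terms of $\varepsilon$ alone. A tester uses *$k$-copy measurements* if it works in adaptive rounds, measures $k$ fresh copies in each, and keeps only classical information between rounds.

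Caro, Naik and Slote [CNS24] gave constant-copy testers for symmetry and triangle-freeness. They asked for a quantum counterpart of the Blais–Yoshida characterization of constant-sample testability [BY19]. They also asked whether constant-copy testers can always use single-copy measurements, and they named locally characterized algebraic properties as a long-term goal. All three lead to one question:

> *What can be learned about a Boolean function from constantly many function states, and which measurements does it take?*

We answer it for *linear-invariant* properties, meaning those preserved by $f\mapsto f\circ A$ for all $A\in GL(V)$. This is the standard setting of algebraic property testing, and it includes every affine-invariant property. Table 1 shows the resulting picture.

| Constant amount of | What it determines | Source |
|---|---|---|
| Classical samples | The mean of $f$ | [BY19] |
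| Function states, single-copy measurements | The large Fourier coefficients | Theorem 2 |
| Function states, two-copy measurements | Densities of split patterns | Theorem 1 |
| Function states, arbitrary measurements | Densities of split patterns | Theorem 1 |
| Classical queries | Densities of all patterns | [Yos16] |

**Table 1: Invariant testing in five models.** The two classical rows were proved for affine-invariant properties.

### 1.1 Bell sampling suffices

A *pattern* is a finite set $M$ of nonzero vectors over $\mathbb F_2$, considered up to linear isomorphism of its span $\langle M\rangle$. Its *density* in $f$ is
$$d_M(f)=\mathbb E_\phi\prod_{u\in M}f(\phi u),$$
where $\phi:\langle M\rangle\to V$ is a uniformly random linear map. For example, $\{e_1,e_2,e_1+e_2\}$ gives the density of triangles. We call $M$ *split* if it is the union of two linearly independent sets.

**Theorem 1.** *For a linear-invariant property $\mathcal P$, the following are equivalent.*

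1. *$\mathcal P$ is constant-copy testable.*
2. *For every $\varepsilon>0$ there are $\delta>0$ and $m$ such that the following holds for all large $n$. If $g\in\mathcal P_n$ and $f$ is $\varepsilon$-far from $\mathcal P_n$, then $|d_M(f)-d_M(g)|\ge\delta$ for some split pattern $M$ with $|M|\le m$.*
3. *$\mathcal P$ is testable with constantly many classical samples, Fourier samples, Bell samples and single-copy Pauli measurements.*

The operations in (3) are recalled in Section 4.1. Each is a Clifford measurement on at most two copies and takes $O(n)$ gates. Thus any constant-copy tester for $\mathcal P$, however complicated its measurement, can be replaced by one using $O_\varepsilon(n)$ Clifford gates.

Split patterns arise because an entry of a $t$-copy measurement operator involves $t$ inputs from its row and $t$ from its column, and each of these tuples is almost always independent. The harder step is to estimate their densities two copies at a time. We show that the part of a split pattern not governed by Fourier analysis is a binary self-dual code. We then show that a Bell sample shortens such a code by two coordinates, which gives a recursion.

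### 1.2 Single copies give Fourier sampling and no more

**Theorem 2.** *For a linear-invariant property $\mathcal P$, the following are equivalent.*

1. *$\mathcal P$ is constant-copy testable with single-copy measurements.*
2. *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. If $g\in\mathcal P_n$ and $f$ is $\varepsilon$-far from $\mathcal P_n$, then $\|\hat f-\hat g\|_\infty\ge\delta$.*
3. *$\mathcal P$ is testable with constantly many classical samples and Fourier samples.*

Invariance is needed here. The Maiorana–McFarland tester of [CNS24] uses single copies, and it cannot be replaced by Fourier and classical sampling.

### 1.3 A trichotomy for forbidden patterns

A *copy* of $M$ in $f$ is a linear map $\phi$ with $f(\phi u)=1$ for all $u\in M$. For a finite family $\mathcal M$ of nonempty patterns, $f$ is *$\mathcal M$-free* if it contains no copy of any member. All these properties are testable with constantly many classical queries [KSV12, Sha10].

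A *homomorphism* $M\to M'$ is a linear map on $\langle M\rangle$ that sends $M$ into $M'$. Call $\mathcal M$ *reduced* if every homomorphism between members, including from a member to itself, is an isomorphism. Any family can be reduced without changing the property. First replace each member by its smallest image under an endomorphism. Then repeatedly delete a member that receives a homomorphism from another.

A set $S$ is *self-orthogonal* if $\sum_{u\in S}uu^{\mathsf T}=0$. Equivalently, every quadratic form sums to zero over $S$. The matrix with columns $S$ then generates a self-orthogonal code, so $|S|\ge2\operatorname{rk}S$. We call $S$ *self-dual* if it is self-orthogonal and equality holds; this includes $S=\emptyset$. Let $Q(M)$ be the union of all self-orthogonal subsets of $M$.

**Theorem 3.** *Let $\mathcal M$ be a finite reduced family.*

- **(a)** *If every $Q(M)$ is empty, then $\mathcal M$-freeness is constant-copy testable with single-copy measurements.*
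- **(b)** *If every $Q(M)$ is self-dual and at least one is nonempty, then it is constant-copy testable with two-copy measurements, but not with single-copy measurements.*
- **(c)** *Otherwise, for some $\varepsilon>0$, every tester needs $\Omega(n)$ copies.*

The triangle falls under (a). So the SWAP tests in the triangle-freeness tester of [CNS24] can be avoided, a point left open there. The Fano plane $\mathbb F_2^3\setminus\{0\}$ is self-orthogonal, with seven points and rank three, so it falls under (c). So does every larger projective geometry. Example 14 falls under (b).

### 1.4 No collapse without invariance

**Theorem 4.** *For every $k\ge1$, there is a property of Boolean functions that is constant-copy testable with $(k+1)$-copy measurements but not with $k$-copy measurements.*

### 1.5 Outlook and future directions

We do not characterize constant-copy testability for properties with no invariance. Theorem 4 shows that measurements on a fixed number of copies cannot be universal there.

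Our simulations are qualitative, and their constants are large. Can a $t$-copy invariant tester be simulated by two-copy measurements on $2^{\mathrm{poly}(t)}$ copies? Two further problems are to find the true growth rate in Theorem 3(c) and to treat other fields. Our Bell sampling recursion uses the fact that $1$ is the only nonzero scalar.

### 1.6 Related work

**Testing from function states.** Naik [Nai26] determined the copy complexity of monotonicity testing over a wide range of $\varepsilon$. Alrabiah, Arunachalam, Grewal and Wright [AAGW26] proved polynomial lower bounds for testing low-degree phase states, through a framework for linear codes. Our first construction in Section 5.3 adapts the $(A,B,A\triangle B)$ ensemble of [CNS24], and Lemma 7(a) adapts their distinct-subspace argument. Our second construction exploits a phenomenon also used in [AAGW26]: a random quadratic phase state resembles its restriction to a random hyperplane.

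**Clifford invariants and restricted measurements.** The link between self-dual codes and Clifford invariants is developed in [NRS01, GNW21]. Bell sampling [Mon17] is known to estimate particular invariants, such as stabilizer entropies [HLK24]. Our reweighting of Bell samples resembles direct fidelity estimation [FL11]. Stabilizer testing separates single-copy from two-copy measurements [HH25, AS26], and partial transposition is an established tool for such bounds [HH25, AB26]. Theorem 4 is a function-state analogue of the hierarchy for moments of mixed states [YLD25, Zen26].

**Higher-order Fourier analysis.** Proposition 6 is a "true complexity" statement of the kind developed in [GW10, HHL16]. Appendix A proves the precise version we need in characteristic two.

## 2 Split patterns and self-dual codes

Write $\Sigma(S)=\sum_{u\in S}uu^{\mathsf T}$. If $I$ is linearly independent, the column space of $\Sigma(I)$ is $\langle I\rangle$. Self-orthogonal sets are closed under symmetric difference.

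**Lemma 5.**

- **(a)** *Every self-dual set is split.*
- **(b)** *The self-orthogonal subsets of a split set $U$ are exactly the unions of certain disjoint self-dual sets $B_1,\dots,B_s$, whose spans are linearly independent. In particular, they are closed under intersection, and $Q(U)$ is self-dual.*
- **(c)** *If $Q(M)$ is self-dual, then so is $Q(M')$ for every $M'\subseteq M$, and the tensors $u^{\otimes3}$, $u\in M$, are linearly independent.*

*Proof.* (a) Let $I$ be a basis contained in the self-dual set $S$. Since $\Sigma(S\setminus I)=\Sigma(I)$, the set $S\setminus I$ spans $\langle S\rangle$. It has $\operatorname{rk}S$ elements, so it is independent.

(b) Write $U=X\sqcup Y$ with $X$ and $Y$ independent. If $S\subseteq U$ is self-orthogonal, then $\Sigma(S\cap X)=\Sigma(S\cap Y)$, and hence
$$\langle S\cap X\rangle=\langle S\cap Y\rangle=\langle S\rangle. \tag{1}$$
So $S$ is self-dual. If $S'\subseteq U$ is also self-orthogonal, then (1) and the independence of $X$ give
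$$S\cap S'\subseteq\langle S\rangle\cap\langle S'\rangle=\langle S\cap S'\cap X\rangle .$$
Replacing $S'$ by $S\triangle S'$ gives $S\setminus S'\subseteq\langle(S\setminus S')\cap X\rangle$. The spans of $S\cap S'$ and $S\setminus S'$ therefore meet only in $0$. The column space of $\Sigma(S\cap S')=\Sigma(S\setminus S')$ lies in both, so this matrix vanishes.

The self-orthogonal subsets are thus closed under intersection and symmetric difference. They are therefore the unions of the minimal nonempty ones $B_i$, which are disjoint. By (1), the spaces $\langle B_i\rangle$ are spanned by disjoint subsets of $X$.

(c) We have $Q(M')=Q(M'\cap Q(M))$, so the first claim follows from (a) and (b). Now suppose $\sum_{u\in S}u^{\otimes3}=0$ for a nonempty $S\subseteq M$. Since $u_iu_ju_j=u_iu_j$, the set $S$ is self-orthogonal. It therefore lies in the split set $Q(M)=X\sqcup Y$.

Choose $x\in S\cap X$ and a functional $\theta$ that is $1$ on $x$ and $0$ on the rest of $X$. Contracting with $\theta$ shows that $\{u\in S:\theta(u)=1\}$ is self-orthogonal. By (1), this set is $\{x\}$, which is impossible. ∎

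For functions $F_u:V\to\mathbb C$, put $\Lambda_M\big((F_u)_u\big)=\mathbb E_\phi\prod_{u\in M}F_u(\phi u)$. We write $\chi_b(x)=(-1)^{b\cdot x}$ and $\hat F(b)=\mathbb E_xF(x)\chi_b(x)$. The following is proved in Appendix A.

**Proposition 6 (Fourier control outside $Q$).** *Suppose $Q(M)$ is self-dual and $u_0\in M\setminus Q(M)$. For every $\gamma>0$ there is $\delta>0$, independent of $n$, such that $|\Lambda_M|\le\gamma$ whenever all $|F_u|\le1$ and $\|\hat F_{u_0}\|_\infty\le\delta$.*

## 3 Testers see only split patterns

### 3.1 Passing to generic inputs

Fix $m$ linear maps defined on $V^t$, each of rank at least $\rho$. Call $\mathbf x=(x_1,\dots,x_t)$ *generic* if none of them vanishes at $\mathbf x$. Until Section 6, the maps are the nonempty subset sums. Then $m<2^t$, $\rho=n$, and generic means linearly independent.

For an algorithm that works in rounds, a *hybrid* of $\mathbf x,\mathbf y\in V^t$ is a tuple that agrees, on the copies of each round, either with $\mathbf x$ or with $\mathbf y$.

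**Lemma 7.** *Let $p(f)$ be the acceptance probability of a $t$-copy algorithm.*

- **(a)** *Up to error $2\sqrt{m2^{-\rho}}$, uniformly in $f$, $p(f)$ is a real linear combination of monomials $\prod_{z\in U}f(z)$. Each $U$ is contained in $\{x_1,\dots,x_t,y_1,\dots,y_t\}$ for some generic $\mathbf x,\mathbf y$.*
- **(b)** *If the algorithm works in rounds, then with error $O_{t,m}(2^{-\rho/2})$ we may require every hybrid of $\mathbf x$ and $\mathbf y$ to be generic.*

*Proof.* Let $|\psi\rangle=|f\rangle^{\otimes t}$. For any matrix $A$,
$$\langle\psi|A|\psi\rangle=2^{-nt}\sum_{\mathbf x,\mathbf y}\langle\mathbf x,f(\mathbf x)|A|\mathbf y,f(\mathbf y)\rangle .$$
The $(\mathbf x,\mathbf y)$ summand is a multilinear polynomial in the values $f(x_i),f(y_i)$. It therefore suffices to erase the unwanted entries of the accepting operator $E$ with small error, and then take real parts.

Let $\Pi$ project onto generic inputs. A union bound gives $\|(I-\Pi)\psi\|\le\beta:=\sqrt{m2^{-\rho}}$. Replacing $E$ by $\Pi E\Pi$ proves (a).

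For (b), let $\Gamma_J$ denote partial transposition of the copies in a set $J$ of rounds, and let $\|A\|_*=\max_J\|A^{\Gamma_J}\|$. Both $E$ and $I-E$ are sums or integrals of tensor products of positive operators, one factor per round. Hence $0\preceq E^{\Gamma_J}\preceq I$ for all $J$, and $\|E\|_*\le1$.

The map $\Phi_J(A)=(\Pi A^{\Gamma_J})^{\Gamma_J}$ erases exactly the entries whose hybrid, with $\mathbf y$ on $J$ and $\mathbf x$ elsewhere, is not generic. Since $|f\rangle$ is real, partial transposition preserves expectations in $\psi$. So $\Phi_J$ changes $\langle\psi|A|\psi\rangle$ by at most $\beta\|A\|_*$.

For a linear map $\ell$ we have $\mathbf 1[\ell(\mathbf x)\ne0]=1-\mathbb E_\xi(-1)^{\xi\cdot\ell(\mathbf x)}$. Thus $\Pi$ is a linear combination of tensor products of diagonal unitaries, with coefficients of total absolute value at most $2^m$. Multiplication by such a unitary preserves $\|\cdot\|_*$, and so does each $\Gamma_J$. Hence $\|\Phi_J(A)\|_*\le2^m\|A\|_*$. Applying the at most $2^t$ maps $\Phi_J$ in turn proves (b). ∎

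**Corollary 8.** *Suppose two distributions on functions give the same value to $\mathbb E\prod_{x\in U}f(x)$ for every split $U\subseteq V$. Then the acceptance probabilities of any $t$-copy algorithm on them differ by at most $4\cdot2^{(t-n)/2}$.*

For single-copy measurements, the surviving monomials have no quadratic structure.

**Lemma 9.** *Suppose every tuple $\mathbf z$ with $z_i\in\{x_i,y_i\}$ is linearly independent. Then $Q(\{x_1,\dots,x_t,y_1,\dots,y_t\})=\emptyset$.*

*Proof.* Write a self-orthogonal subset as a disjoint union $\{x_i\}_{i\in K}\sqcup\{y_j\}_{j\in J}$. By (1), the two parts have the same span. An index $j\in J\setminus K$ would give a dependent hybrid, so $J=K$.

Write $y_j=\sum_{i\in K}O_{ij}x_i$. Self-orthogonality gives $OO^{\mathsf T}=I$. Independence of the hybrids says that every principal minor of $O$ equals $1$. In particular, the diagonal entries are $1$.

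Draw an arc $i\to j$ when $i\neq j$ and $O_{ij}=1$. A shortest directed cycle has no chords, so its principal minor would be $1+1=0$. The digraph is therefore acyclic, and $O$ is triangular after reordering. Then $O^{-1}=O^{\mathsf T}$ is both upper and lower triangular, so $O=I$. This gives $x_i=y_i$ for $i\in K$, and disjointness forces $K=\emptyset$. ∎

### 3.2 A normal form for invariant testers

**Proposition 10.** *For every $t$ there is $C_t$ such that the following holds for all large $n$. For any $t$-copy algorithm, the function $\bar p(f)=\mathbb E_{A\in GL(V)}\,p(f\circ A)$ satisfies*
$$\Big|\bar p(f)-\sum_Mc_Md_M(f)\Big|\le C_t2^{-n/2}\quad\text{for all }f,\qquad\sum_M|c_M|\le C_t,$$
*for some coefficients $c_M$ indexed by the split patterns of size at most $2t$. If the algorithm uses single-copy measurements, only patterns with $Q(M)=\emptyset$ are needed.*

*Proof.* Average the polynomial from Lemma 7 over $GL(V)$. This gives a multilinear polynomial $P=\sum_Mc_Md_M^{\mathrm{inj}}$, where $d_M^{\mathrm{inj}}$ is the density over injective maps $\phi$. The patterns are of the stated kind, by Lemma 9 in the single-copy case. On $[0,1]$-valued functions we have $|d_M^{\mathrm{inj}}-d_M|\le2^{2t-n}$. It remains to bound $\|c\|_1$.

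For large $n$ we have $|P|\le2$ on Boolean functions. By multilinearity, this also holds on $[0,1]$-valued functions. Fix a linear surjection $\pi:V\to\mathbb F_2^{2t}$. Every $g:\mathbb F_2^{2t}\to[0,1]$ has $d_M(g\circ\pi)=d_M(g)$, so
$$\Big|\sum_Mc_Md_M(g)\Big|\le2+2^{2t-n}\|c\|_1 .$$

We claim that the polynomials $g\mapsto d_M(g)$ are linearly independent. In a nontrivial combination, choose a pattern $M$ of largest rank and embed it in $\mathbb F_2^{2t}$. The monomial $\prod_{u\in M}g(u)$ occurs in $d_{M'}$ exactly when some linear map takes $M'$ bijectively onto $M$. By maximality of the rank, such a map is an isomorphism. So this monomial does not cancel.

By equivalence of norms in finite dimension, $\|c\|_1\le\kappa_t(2+2^{2t-n}\|c\|_1)$ for a constant $\kappa_t$. For large $n$ this gives $\|c\|_1\le4\kappa_t$. ∎

## 4 Bell sampling suffices

### 4.1 Four measurements

Put $F=(-1)^f$ and
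$$W(a,b)=\mathbb E_xF(x)F(x+a)\chi_b(x).$$
Measuring the last qubit of $|f\rangle$ in the Hadamard basis produces the phase state $2^{-n/2}\sum_xF(x)|x\rangle$ with probability $1/2$, and the outcome shows whether this happened. We may therefore use phase states, at the price of a constant factor in copies and an arbitrarily small failure probability. The four operations are as follows.

- A *classical sample* is a pair $(x,f(x))$ with $x$ uniform.
- A *Fourier sample* is a vector $b$ drawn with probability $\hat F(b)^2$. It is obtained by measuring a phase state in the Hadamard basis.
- A *Bell sample* is a pair $(a,b)$ drawn with probability $2^{-n}W(a,b)^2$. Apply $|x,y\rangle\mapsto|x,x+y\rangle$ to two phase states and measure the second register to get $a$. Then measure the first in the Hadamard basis to get $b$.
- A *Pauli measurement* returns a sign with mean $W(a,b)$ for a chosen pair $(a,b)$. If $a\cdot b=0$, measure $Z^bX^a$ on a phase state. Otherwise $W(a,b)=0$, and a coin toss will do.

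**Lemma 11.** *For $\delta>0$, using $O_\delta(1)$ classical and Fourier samples, one can find an explicit $G:V\to[-1,1]$ with $O_\delta(1)$ nonzero Fourier coefficients such that $\|\hat F-\hat G\|_\infty\le\delta$ with probability at least $1-\delta$.*

*Proof.* At most $\delta^{-2}$ frequencies have $|\hat F(b)|>\delta$. With probability $1-\delta/2$, all of them lie in the span $\Gamma$ of $O_\delta(1)$ Fourier samples. Use classical samples to estimate the mean of $F$ on each of the $|\Gamma|$ cosets of $\Gamma^\perp$ to within $\delta$. Let $G$ equal this estimate on each coset. Then $\hat G$ vanishes outside $\Gamma$ and is within $\delta$ of $\hat F$ on $\Gamma$. ∎

A *shift* of $F$ is a function $x\mapsto\pm\chi_b(x)F(x+a)$, with the sign and the pair $(a,b)$ known to the algorithm. Shifts are closed under translation and under multiplication by characters. If $F_1,F_2$ are shifts with parameters $(a_1,b_1),(a_2,b_2)$, then
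$$W_{12}(a,b):=\mathbb E_xF_1(x)F_2(x+a)\chi_b(x)=\pm W(a+a_1+a_2,\;b+b_1+b_2),$$
with a known sign. So we can sample from $2^{-n}W_{12}^2$, and we can estimate any chosen value of $W_{12}$.

### 4.2 Shortening a self-dual code by a Bell sample

**Lemma 12.** *Let $u_1,\dots,u_{2k}$ span $\mathbb F_2^k$ and satisfy $\sum_iu_iu_i^{\mathsf T}=0$, with repetitions allowed. Let $F_1,\dots,F_{2k}$ be shifts of $F$, and let*
$$\Lambda=\mathbb E_\phi\prod_iF_i(\phi u_i).$$
*For $0<\gamma<1$, using $(2/\gamma)^{O_k(1)}$ Bell samples and Pauli measurements, one can output $\tilde\Lambda\in[-1,1]$ with $\mathbb E|\tilde\Lambda-\Lambda|\le\gamma$.*

*Proof.* We use induction on $k$. Choose coordinates in which the list consists of the standard basis $e_1,\dots,e_k$ and further vectors $o_1,\dots,o_k$. Then $\sum_jo_jo_j^{\mathsf T}=I$, so the $o_j$ also form a basis.

If the $o_j$ are a permutation of the $e_i$, then $\Lambda$ is a product of $k$ inner products of shifts. Pauli measurements estimate each of them. This covers $k=1$.

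Otherwise, relabel so that $o_1\ne e_1$ and the first coordinate of $o_1$ is $1$. Order the list so that $u_1=e_1$ and $u_2=o_1$. Put
$$v=e_1+o_1,\qquad H=\langle e_2,\dots,e_k\rangle,\qquad H'=\langle o_2,\dots,o_k\rangle .$$
Then $0\ne v\in H$. Applying $\sum_jo_jo_j^{\mathsf T}=I$ to $e_1$ gives $v=\sum_{j\ge2}(o_j)_1\,o_j$. So $v\in H'$, and some $o_j$ with $j\ge2$ lies outside $H$. Thus $H$ and $H'$ are distinct hyperplanes. Both contain $v$, and neither contains $e_1$.

Condition on $a=\phi v$ and expand $F_1(x)F_2(x+a)$ in characters. This gives
$$\Lambda=\mathbb E_a\sum_bW_{12}(a,b)D(a,b),\qquad D(a,b)=\mathbb E\Big[\chi_b(\phi e_1)\prod_{i\ge3}F_i(\phi u_i)\,\Big|\,\phi v=a\Big]. \tag{2}$$

**Step 1: $D(a,b)$ is an instance of rank $k-1$.** Let $\bar u$ be the image of $u$ in $\mathbb F_2^k/\langle v\rangle$, and fix a functional $c$ with $c(v)=1$. Given $\phi v=a$, we may write $\phi u=\psi\bar u+c(u)a$, where $\psi$ is a uniform linear map on the quotient.

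The vectors $u_3,\dots,u_{2k}$ span $H+H'=\mathbb F_2^k$. So $e_1$ is a sum of some of them, and $\chi_b(\phi e_1)$ can be absorbed into the corresponding shifts. The translations by $c(u_i)a$ can be absorbed as well. The list $\bar u_3,\dots,\bar u_{2k}$ spans the quotient. It is self-orthogonal because $\bar u_1=\bar u_2$. By induction, we can estimate $D(a,b)$ for any given $(a,b)$.

**Step 2: $\sum_b|D(a,b)|\le1$ for every $a$.** Choose $\alpha\in H\setminus H'$ and set $\alpha'=e_1+\alpha$, which lies in $H'\setminus H$. Condition further on the restriction of $\phi$ to $H\cap H'$, a subspace containing $v$. Then $s=\phi\alpha$ and $s'=\phi\alpha'$ are independent and uniform, and $\phi e_1=s+s'$.

The factors attached to $e_2,\dots,e_k$ multiply to a sign-valued function $R(s)$. Those attached to $o_2,\dots,o_k$ multiply to a sign-valued function $R'(s')$. So $D(a,b)$ is an average of products $\hat R(b)\hat R'(b)$, over pairs $(R,R')$ that do not depend on $b$. Cauchy–Schwarz and Parseval give the claim.

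**Step 3: the estimator.** Let $\eta=\gamma/3$ and $r(w)=w/(w^2+\eta^2)$. Then
$$|r|\le\frac1{2\eta},\qquad|r'|\le\frac1{\eta^2},\qquad|w-w^2r(w)|\le\frac\eta2 .$$
Draw $(a,b)$ from $2^{-n}W_{12}^2$. By (2) and Step 2, the mean of $r(W_{12}(a,b))D(a,b)$ is within $\eta/2$ of $\Lambda$.

Using fresh copies, estimate $W_{12}(a,b)$ by $\tilde W$ with mean absolute error at most $\eta^3$. Estimate $D(a,b)$ by $\tilde D\in[-1,1]$ with mean absolute error at most $\eta^2$. Then $r(\tilde W)\tilde D$ is bounded by $1/(2\eta)$, and its mean is within $\eta/2+\eta+\eta/2=2\eta$ of $\Lambda$.

Average $\lceil\eta^{-4}\rceil$ independent repetitions and truncate to $[-1,1]$. The mean absolute error is at most $3\eta$. The recursion has depth at most $k$ and a polynomial cost at each level, which gives the stated bound. ∎

### 4.3 The two characterizations

**Proposition 13.** *If $Q(M)$ is self-dual, then $d_M(f)$ can be estimated to any fixed accuracy and confidence with constantly many of the four operations. If $Q(M)=\emptyset$, classical and Fourier samples suffice.*

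*Proof.* Substitute $f=(1-F)/2$ and expand. By Lemma 5(c), every subset of $M$ satisfies the same hypothesis, so it suffices to estimate $d_M(F)$.

Obtain $G$ from Lemma 11. Replace $F$ by $G$ at the points of $M\setminus Q(M)$, one at a time. Proposition 6, applied to $(F-G)/2$, makes the total error as small as we wish.

Now expand each $G$ in characters. We obtain constantly many terms, with known coefficients of absolute value at most $1$, of the form
$$\mathbb E_\phi\prod_{i=1}^{\operatorname{rk}M}\chi_{b_i}(\phi z_i)\prod_{u\in Q(M)}F(\phi u).$$
Here the $b_i$ are known, and $(z_i)$ is a basis of $\langle M\rangle$ whose first $\operatorname{rk}Q(M)$ members lie in $Q(M)$. The term vanishes if $b_i\ne0$ for some $i>\operatorname{rk}Q(M)$. Otherwise the characters can be absorbed into shifts of $F$, and Lemma 12 applies. If $Q(M)$ is empty, every term is already known. ∎

In the next two proofs we may assume that $n$ is large. For bounded $n$, constantly many classical samples reveal all of $f$. In both theorems, (3) clearly implies (1).

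*Proof of Theorem 1.* Assume (1). Both $\mathcal P_n$ and the set of functions $\varepsilon$-far from it are invariant. So $\bar p(g)-\bar p(f)\ge1/3$ for $g\in\mathcal P_n$ and far $f$. Proposition 10 gives (2), with $m=2t$ and $\delta=1/(4C_t)$.

Assume (2). By Lemma 5(b) and Proposition 13, we can estimate the densities of all split patterns of size at most $m$ to within $\delta/3$. Accept if some $g\in\mathcal P_n$ matches all the estimates to within $\delta/3$. This gives (3). ∎

*Proof of Theorem 2.* Assume (1). As above, Proposition 10 gives $|d_M(f)-d_M(g)|\ge1/(4C_t)$ for some $M$ with $|M|\le2t$ and $Q(M)=\emptyset$. This difference telescopes into $|M|$ averages $\Lambda_M$, each with $f-g$ at one point. Proposition 6 bounds $\|\hat f-\hat g\|_\infty$ from below in terms of $t$, which gives (2).

Assume (2). Use Lemma 11 to find $G$ with $\|\hat F-\hat G\|_\infty\le\delta/3$. Accept if $\|\widehat{(-1)^g}-\hat G\|_\infty\le\delta/3$ for some $g\in\mathcal P_n$. This gives (3). ∎

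**Remark.** These proofs use only that the accepted and rejected classes are disjoint and linear-invariant. They therefore apply to tolerant testing as well.

## 5 A trichotomy for forbidden patterns

### 5.1 The testers

We use the arithmetic removal lemma [KSV12, Sha10] in the following form. For every nonempty pattern $M$ and $\varepsilon>0$, there is $\delta>0$ such that any $f$ with $d_M(f)<\delta$ can be made $M$-free by setting at most $\varepsilon2^n$ values to zero.

If $f$ is $\varepsilon$-far from $\mathcal M$-free, some member of $\mathcal M$ therefore has density bounded below in terms of $\varepsilon$ and $\mathcal M$. If $f$ is $\mathcal M$-free, all these densities vanish. Proposition 13 now gives the testers in Theorem 3(a) and (b).

### 5.2 Single copies miss every quadratic constraint

All three lower bounds use the same setup. Fix $M\in\mathcal M$, identify $\langle M\rangle$ with $\mathbb F_2^r$, and fix a linear surjection $\pi:V\to\mathbb F_2^r$. Our functions vanish outside $\pi^{-1}(M)$. On $\pi^{-1}(M)$ they equal $1$ unless we specify otherwise. A *section* is a linear map $\phi:\mathbb F_2^r\to V$ with $\pi\phi=\mathrm{id}$.

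**(S1)** *If no section is a copy of $M$ in $f$, then $f$ is $\mathcal M$-free.*

Indeed, a copy $\phi$ of $M'\in\mathcal M$ gives a homomorphism $\pi\phi:M'\to M$. This is an isomorphism, so $\phi(\pi\phi)^{-1}$ is both a section and a copy of $M$.

**(S2)** *Suppose $f$ is random and each section is a copy with probability at least a constant $c>0$. Then $f$ is $\Omega(1)$-far from $\mathcal M$-free with probability $\Omega(1)$.*

Indeed, $\mathbb E\,d_M(f)\ge c':=c2^{-r^2}$, so $d_M(f)\ge c'/2$ with probability at least $c'/2$. Changing an $\varepsilon$ fraction of the values changes $d_M$ by at most $|M|\varepsilon$.

A *random quadratic form* is $q(x)=\sum_{i\le j}c_{ij}x_ix_j$ with independent uniform coefficients. For every $U\subseteq V$,
$$\mathbb E_q\prod_{x\in U}(-1)^{q(x)}=\mathbf 1[\Sigma(U)=0]. \tag{3}$$

*Proof of the lower bound in Theorem 3(b).* Choose $M$ with a nonempty self-orthogonal subset $S$, and fix $u_*\in S$. On $\pi^{-1}(S)$, let $f(x)=\mathbf 1[q(x)=0]$. Each section is a copy with probability at least $2^{-|S|}$, so (S2) applies.

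Obtain $g$ by complementing $f$ on $\pi^{-1}(u_*)$. A section that is a copy in $g$ would satisfy $\sum_{u\in S}q(\phi u)=1$, which is impossible. So $g$ is $\mathcal M$-free by (S1).

We have $f-g=(-1)^q\,\mathbf 1[\pi x=u_*]$, and the indicator is an average of signed characters. Hence $\|\hat f-\hat g\|_\infty\le\|\widehat{(-1)^q}\|_\infty$. Moreover,
$$\mathbb E_q\sum_b\widehat{(-1)^q}(b)^4=\Pr_{h,h'\in V}\big[hh'^{\mathsf T}+h'h^{\mathsf T}=0\big]\le3\cdot2^{-n}.$$
So for large $n$, some $q$ makes $f$ far while $\|\hat f-\hat g\|_\infty=o(1)$. Condition (2) of Theorem 2 fails. ∎

**Example 14.** Case (b) occurs. The affine cube $C=\{w\in\mathbb F_2^4:w_1=1\}$ is self-dual. Neither it nor the Fano plane has a proper nonempty self-orthogonal subset. For each nonzero $v\in\mathbb F_2^4$, adjoin a new direct summand $P_v\cong\mathbb F_2^3$ and mark a nonzero point $p_v\in P_v$. Let $M$ consist of $C$, the sets $P_v\setminus\{0,p_v\}$, and the points $p_v+v$.

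Let $S\subseteq M$ be self-orthogonal. The $P_v\times\mathbb F_2^4$ block of $\Sigma(S)$ shows that $p_v+v\notin S$. The $P_v\times P_v$ block then shows that $S\cap P_v=\emptyset$. So $C$ is the only nonempty self-orthogonal subset of $M$.

An endomorphism killing $v$ would embed the Fano plane $P_v\setminus\{0\}$ in $M$, which is now impossible. Every endomorphism is therefore injective on $\mathbb F_2^4$ and maps $C$ onto $C$. The reduced form of $M$ has $Q=C$.

### 5.3 Two ways to hide a pattern from all measurements

*Proof of Theorem 3(c).* Fix $M\in\mathcal M$ for which $Q=Q(M)$ is not self-dual. We construct a *yes* ensemble that always satisfies the hypothesis of (S1), and a *no* ensemble that satisfies the hypothesis of (S2). The two will have equal moments on every split set.

This is enough. After constantly many repetitions and a majority vote, a tester distinguishes the ensembles with constant advantage. By Corollary 8, the repeated tester uses at least $n-O(1)$ copies.

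**Case 1: there are self-orthogonal $S,S'\subseteq M$ whose intersection is not self-orthogonal.**

Put $R_1=S\setminus S'$, $R_2=S'\setminus S$ and $R_3=S\cap S'$. Then $R_1$ is not self-orthogonal, so some quadratic form $b_1$ on $\mathbb F_2^r$ has $\sum_{u\in R_1}b_1(u)=1$. Put $b_2=b_3=0$ and define
$$f(x)=\mathbf 1[q_j(x)=b_j(\pi x)]\qquad\text{for }\pi x\in R_j .$$
Here $q_1,q_2$ are independent random quadratic forms. In the yes ensemble, $q_3=q_1+q_2$. In the no ensemble, $q_3$ is a third independent form.

*Yes ensemble.* If a section $\phi$ were a copy, adding its constraints would give
$$\sum_{u\in S}q_1(\phi u)+\sum_{u\in S'}q_2(\phi u)=1 .$$
Both sums vanish, so no section is a copy.

*No ensemble.* The constraints on a section are at most $|M|$ linear equations in the coefficients of $q_1,q_2,q_3$. They have the solution $q_j=b_j\circ\pi$. So they hold with probability at least $2^{-|M|}$.

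*Moments.* Let $U$ be split. Write each indicator as $\frac12(1\pm(-1)^{q_j(x)})$ and expand $\prod_{x\in U}f(x)$. We get the same linear combination in both ensembles of the terms
$$\prod_{j=1}^3\prod_{x\in U_j}(-1)^{q_j(x)},\qquad U_1,U_2,U_3\subseteq U\text{ disjoint}.$$
By (3), the yes expectation is the indicator that $U_1\cup U_3$ and $U_2\cup U_3$ are self-orthogonal. The no expectation is the indicator that $U_1$, $U_2$ and $U_3$ all are. By Lemma 5(b), these conditions are equivalent.

**Case 2: the self-orthogonal subsets of $M$ are closed under intersection.**

Now $Q$ is the disjoint union of the minimal nonempty self-orthogonal sets $S_1,\dots,S_p$. So $Q$ is self-orthogonal, and since it is not self-dual,
$$|Q|>2\operatorname{rk}Q. \tag{4}$$
The idea is that two random linear maps carry exactly as much randomness on a self-dual set as one random function does. By (4), they carry less on $Q$.

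Give each $x\in V$ a set of labels $\ell(x)\subseteq\mathbb F_2^Q$.

- In the yes ensemble, $\ell(x)=\{v_1x,v_2x\}$ for independent uniform linear maps $v_1,v_2:V\to\mathbb F_2^Q$.
- In the no ensemble, $\ell(x)=\{w(x)\}$ for a uniform function $w:V\to\mathbb F_2^Q$.

Mark one point in each $S_j$. Let $\sigma(x)=-1$ if $\pi x$ is marked, and $\sigma(x)=1$ otherwise. For each $j$ and each $\xi\in\mathbb F_2^Q$ with $\xi|_{S_j}\ne0$, take an independent random quadratic form $q_{j,\xi}$. For $\pi x\in S_j$, set
$$h(x)=\prod_{\xi:\ \xi|_{S_j}\ne0}\frac{1+\sigma(x)(-1)^{q_{j,\xi}(x)}\,\mathbf 1[\xi\perp\ell(x)]}2\ \in[0,1].$$
Given $h$, let $f(x)=1$ with probability $h(x)$, independently for $x\in\pi^{-1}(Q)$.

*Yes ensemble.* Fix a section $\phi$. The labels on $\phi(Q)$ span a space of dimension at most $2\operatorname{rk}Q$. By (4), some $\xi\ne0$ is orthogonal to all of them. Choose $j$ with $\xi|_{S_j}\ne0$. Since $S_j$ is self-orthogonal and has one marked point,
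$$\prod_{u\in S_j}\sigma(\phi u)(-1)^{q_{j,\xi}(\phi u)}=-1 .$$
Some factor equals $-1$, and $h$ vanishes at that point. So $\phi$ is not a copy.

*No ensemble.* Fix a section $\phi$. With probability $2^{-|Q|^2}$, the label $w(\phi u)$ is the standard basis vector $e_u$ for every $u\in Q$. Condition on this event. The form $q_{j,\xi}$ then enters $\prod_{u\in Q}h(\phi u)$ only at points $u\in S_j$ with $\xi_u=0$. These form a proper subset of $S_j$.

By minimality of $S_j$ and (3), all the signs that enter are independent and uniform. The conditional expectation of the product is therefore at least $2^{-|Q|2^{|Q|}}$. So $\phi$ is a copy with constant probability.

*Moments.* Let $U$ be split. We may assume $U\subseteq\pi^{-1}(Q)$, since $f$ is fixed elsewhere. Expand $\mathbb E\prod_{x\in U}f(x)=\mathbb E\prod_{x\in U}h(x)$. A term is specified by the sets $U_{j,\xi}\subseteq U$ on which the second summand of the $(j,\xi)$ factor is chosen. By (3), the term vanishes unless every $U_{j,\xi}$ is self-orthogonal. In that case it equals a coefficient common to both ensembles, multiplied by
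$$\Pr\big[\xi\perp\ell(x)\text{ for all }j,\ \xi\text{ and }x\in U_{j,\xi}\big]. \tag{5}$$

Each $U_{j,\xi}$ is a union of the sets $B_i$ from Lemma 5(b). So the event in (5) requires, for each $i$, that all labels on $B_i$ lie in one fixed subspace, of codimension $c_i$ say. In the no ensemble, its probability is $\prod_i2^{-c_i|B_i|}$. In the yes ensemble it is $\prod_i2^{-2c_i\operatorname{rk}B_i}$, because the spans of the $B_i$ are independent. Each $B_i$ is self-dual, so the two probabilities agree. ∎

## 6 No collapse without invariance

*Proof of Theorem 4.* Let $n$ be even; for odd $n$ we let $\mathcal P_n$ contain all functions. View an input as an edge $(a,b)$ of a complete bipartite graph with $2^{n/2}$ vertices on each side. Put
$$\tau(f)=\mathbb E\prod_{i\in\mathbb Z_{k+1}}F(a_i,b_i)F(a_{i+1},b_i)=\operatorname{tr}\varrho^{k+1},$$
where $\varrho$ is the reduced state of the phase state on the first register. This is the expectation of a cyclic shift on $k+1$ copies, so $(k+1)$-copy measurements estimate it [EAO+02].

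Choose $\lambda,\mu\in\mathbb R_{>0}^{k+1}$, each with coordinate sum at most $1$, and a number $\theta$, such that
$$\sum_i\lambda_i^{2j}=\sum_i\mu_i^{2j}\quad(1\le j\le k),\qquad\sum_i\lambda_i^{2k+2}<\theta<\sum_i\mu_i^{2k+2}.$$
To obtain them, take a monic polynomial of degree $k+1$ with small, distinct, positive roots, and perturb its constant term. By Newton's identities, the two sets of roots can serve as the $\lambda_i^2$ and the $\mu_i^2$. Let $\mathcal P_n=\{f:\tau(f)\le\theta\}$.

*Upper bound.* Suppose $\tau(f)\le(1+\varepsilon)\theta$. Flip each value independently with probability $\varepsilon/2$ to get $f'$. Then
$$\mathbb E\,\tau(f')=(1-\varepsilon)^{2k+2}\tau(f)+o(1)\le(1-\varepsilon)\theta+o(1).$$
Since $\tau\ge0$, Markov's inequality gives $f'\in\mathcal P_n$ with probability at least $\varepsilon-o(1)$. Also, $f'$ is at distance less than $\varepsilon$ from $f$ with probability $1-o(1)$. So for large $n$, every $\varepsilon$-far function has $\tau>(1+\varepsilon)\theta$, and estimating $\tau$ tests $\mathcal P$.

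*Lower bound.* Take independent uniform sign functions $r_i(a)$ and $s_i(b)$. Given these, let the $F(a,b)$ be independent signs with means $\sum_i\lambda_ir_i(a)s_i(b)$. Define a second ensemble in the same way from $\mu$.

For a set $U$ of edges, $\mathbb E\prod_{e\in U}F(e)$ factors over the connected components of $U$. A path contributes $0$. A cycle of length $2j$ contributes $\sum_i\lambda_i^{2j}$, or $\sum_i\mu_i^{2j}$ in the second ensemble. Computing the first two moments of $\tau$ in this way shows that it converges in probability to $\sum_i\lambda_i^{2k+2}$ and $\sum_i\mu_i^{2k+2}$, respectively. Moreover, $\tau$ is $(4k+4)$-Lipschitz in relative distance. So, with probability $1-o(1)$, the first ensemble lies in $\mathcal P_n$ and the second is $\Omega(1)$-far from it.

Apply Lemma 7(b) to a $t$-copy tester that uses $k$-copy measurements, with the maps $a_i+a_j$ and $b_i+b_j$ for $i\ne j$. These have rank $n/2$, and a tuple is generic exactly when it is a matching. Each surviving monomial is supported in a union of two matchings, so its components are paths and cycles.

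Two adjacent edges must come from the same round, since otherwise some hybrid would contain both. Each cycle therefore has at most $2k$ edges. All these monomials have equal expectations in the two ensembles. The tester's advantage is thus $O_t(2^{-n/4})$, which tends to zero for fixed $t$. ∎

## Appendix A. Fourier control outside $Q(M)$

Write $\Delta_hF(x)=F(x+h)\overline{F(x)}$ and $\|F\|_{U^k}^{2^k}=\mathbb E\,\Delta_{h_1}\cdots\Delta_{h_k}F(x)$. These norms increase with $k$ and dominate $|\mathbb EF|$. All complex-valued functions below are bounded by $1$, so $\|F\|_{U^2}^2\le\|\hat F\|_\infty$. We use three known facts.

**Box inequality.** Suppose $\beta_i(h_1,\dots,h_k)$ does not depend on $h_i$, and $T:V^k\to\mathbb F_2$ is multilinear. Applying Cauchy–Schwarz $k$ times gives, for every $x$,
$$\Big|\mathbb E_h\,F\big(x+\textstyle\sum_ih_i\big)\prod_i\beta_i\Big|\le\|F\|_{U^k},\qquad\Big|\mathbb E_h(-1)^T\prod_i\beta_i\Big|^{2^k}\le\mathbb E_h(-1)^T .$$

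**Inverse theorem [TZ12].** If $\|F\|_{U^{k+1}}\ge\delta$, then $|\mathbb E\,F\omega|\ge c(k,\delta)>0$ for some unimodular $\omega$ with $\Delta_{h_1}\cdots\Delta_{h_{k+1}}\omega\equiv1$. We call such an $\omega$ a *phase of degree $k$*. Its $k$-th derivative is independent of $x$ and is a character in each $h_i$. So this derivative equals $(-1)^T$ for a multilinear $T$.

**Bias and partition rank [Mil19, Jan20].** For $k\ge2$, the *partition rank* of $T$ is the least number of products $T'(h_I)T''(h_{[k]\setminus I})$ of multilinear forms that sum to $T$. Here $\emptyset\ne I\subsetneq[k]$ may vary from term to term. If $\mathbb E(-1)^T\ge\delta$, the partition rank is $O_{k,\delta}(1)$.

Call $u\in M$ *$k$-controlled* if every positive lower bound on $|\Lambda_M|$ implies a positive lower bound on $\|F_u\|_{U^k}$, independent of $n$ and of the functions.

**Lemma 15.** *Let $k\ge2$, and suppose every point of $M$ is $(k+1)$-controlled. If $u_0^{\otimes k}$ is not in the span of the other tensors $u^{\otimes k}$, then $u_0$ is $k$-controlled.*

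*Proof.* Suppose $|\Lambda_M|\ge\gamma$. All constants below depend only on $M$, $k$ and $\gamma$.

We first replace the other functions by phases, using the device that Manners calls stashing [Man21]. For $u\ne u_0$, write $\Lambda_M=\mathbb E_xF_u(x)D(x)$, where $D(x)$ is the mean of the other factors given $\phi u=x$. Replacing $F_u$ by $\bar D$ gives the value $\|D\|_2^2\ge\gamma^2$. Since $u$ is $(k+1)$-controlled, $\|D\|_{U^{k+1}}$ is bounded below. By the inverse theorem, we can replace $F_u$ by a phase $\omega_u$ of degree $k$ while keeping $|\Lambda_M|$ bounded below. Do this for each $u\ne u_0$ in turn, and let $T_u$ be the multilinear form of $\omega_u$.

Choose coordinates with $\langle M\rangle=\mathbb F_2^r$ and $u_0=e_1$. The function $\phi\mapsto F_{u_0}(\phi e_1)\prod_{u\ne u_0}\omega_u(\phi u)$ on $V^r$ has mean bounded away from zero, so its $U^k$ norm is bounded below. Written out, this says
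$$\mathbb E\Big[\Delta_{h_{1,1}}\cdots\Delta_{h_{k,1}}F_{u_0}(x)\prod_{a\in[r]^k}(-1)^{T_a(h_{1,a_1},\dots,h_{k,a_k})}\Big]\ge c>0, \tag{6}$$
where $x$ and all $h_{i,j}$ are uniform in $V$, and $T_a=\sum_{u\ne u_0}u_{a_1}\cdots u_{a_k}T_u$.

Let $\mathbf 1=(1,\dots,1)$. For $a\ne\mathbf 1$, fix all variables in (6) except $h_{1,a_1},\dots,h_{k,a_k}$. Every factor other than $(-1)^{T_a}$ omits one of the free variables. The box inequality gives $\mathbb E(-1)^{T_a}\ge c^{2^k}$, so $T_a$ has bounded partition rank.

By hypothesis, some functional $(\lambda_a)$ on $k$-tensors has $\lambda_{\mathbf 1}=1$ and kills $u^{\otimes k}$ for all $u\ne u_0$. Then $\sum_a\lambda_aT_a=0$. So $T_{\mathbf 1}$ also has bounded partition rank, say $\rho$. Apply the identity
$$(-1)^{yz}=\tfrac12\big(1+(-1)^y+(-1)^z-(-1)^{y+z}\big)$$
to each of its $\rho$ terms. This writes $(-1)^{T_{\mathbf 1}}$ as a combination, of total weight $2^\rho$, of products of functions that each omit a variable.

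Substitute this in (6), and fix everything except $h_{1,1},\dots,h_{k,1}$. The only factor involving all the free variables is $F_{u_0}(x+\sum_ih_{i,1})$. The box inequality gives $\|F_{u_0}\|_{U^k}\ge2^{-\rho}c$. ∎

*Proof of Proposition 6.* The case $|M|=1$ is trivial. Otherwise fix $u\in M$, and for each $u'\ne u$ choose a functional $c_{u'}$ with $c_{u'}(u)=1$ and $c_{u'}(u')=0$. Replace $\phi$ by $\phi+\sum_{u'}c_{u'}(\cdot)h_{u'}$, with the $h_{u'}$ uniform. The box inequality gives $|\Lambda_M|\le\|F_u\|_{U^{|M|-1}}$. So every point is $k$-controlled for all large $k$.

By Lemma 5(c), the tensors $u^{\otimes3}$ are independent. So are the tensors $u^{\otimes k}$ for every $k\ge3$, since over $\mathbb F_2$ they contain $u^{\otimes3}$ as a subarray. Applying Lemma 15 repeatedly shows that every point is $3$-controlled.

Finally, $u_0\notin Q(M)$ says exactly that $u_0^{\otimes2}$ is not in the span of the other squares. One more application of Lemma 15 shows that $u_0$ is $2$-controlled, which proves the proposition. ∎
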